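\documentclass[aip,cha,10pt,onecolumn]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lines}{\sum_{(j,\ell)}}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{Sharp voltage floors for stable states of the lossless third-order model for synchronous generators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how far the voltages of a lossless network of third-order generators with constant excitation can fall in a linearly stable equilibrium. We assume positive voltages and a stable no-load state. For all power injections, a natural weighted mean of the voltages, relative to their no-load values, exceeds $3/4$ in radial grids, $7/10$ in states without phase winding, and $2/3$ in general. All three constants are optimal. Among $N$ machines of equal weight, the lowest relative voltage compatible with stability is of order $N^{-(7-4\sqrt3)}$ in radial grids, and of order $1/N$ as soon as one loop is allowed.
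\end{abstract}

\maketitle

\begin{quotation}
When a power grid is loaded, the rotor angles of its generators spread and their voltages sag. Lower voltages weaken the coupling, so the angles spread further, until synchrony is lost. For two machines the end point of this process can be computed by hand. In a large grid it depends on every line and every injection, and several stable states may coexist. We show that the lossless third-order model nevertheless obeys simple universal limits. No stable state has lost a third of its no-load voltage on average, and in a grid without loops none has lost a quarter. We also construct the grids that approach these limits.
\end{quotation}

\section{Introduction}

The third-order model is the simplest model of a synchronous generator in which both the rotor angle and the voltage magnitude evolve \cite{Mach08,Schm14}. Sharafutdinov \emph{et al.} \cite{Shar18} split its stability condition into an angle part and a voltage part. They observed that stability is typically lost in a mixed instability, in which each part would be stable on its own. In their two-bus example this happens after a moderate voltage drop, at about $78\%$ of the no-load value. Can a different network remain stable at much lower voltages?

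Later work added Ohmic losses \cite{Gorj19}. Th\"umler \emph{et al.} \cite{Thum22} excluded pure voltage instabilities for non-capacitive shunts, bounded the equilibrium voltages from above, and traced voltage collapse to a saddle-node bifurcation. For the closely related inverter models there are now local sufficient stability conditions \cite{Nieh24} and an exact criterion that isolates the stabilizing contribution of loops \cite{Baci26}. These criteria test a given operating point. Lower bounds relative to the open-circuit voltages are known for constant-power loads, both for decoupled reactive flows \cite{Simp16} and for classes of lossless radial networks \cite{Simp18}. They concern one distinguished solution and require the loading to be small enough. We are not aware of a sharp bound for general networks that follows from stability alone.

Here we derive such bounds for lossless grids with constant excitation and a stable no-load state. They hold for every stable equilibrium with positive voltages, without any condition on the injections. The optimal floor for the mean relative voltage is $3/4$ in radial grids, $7/10$ for states with vanishing winding numbers, and $2/3$ in general. For radial grids and for general grids we determine the optimal floor of every power mean. It is constant down to a critical exponent and zero below it. This exponent is $-(7+4\sqrt3)$ in the radial case and $-1$ in general, and it governs how low the voltage of a single machine can be.

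Section \ref{sec:model} introduces the model and the relative voltages, and Section \ref{sec:stab} expresses stability by a quadratic form. The floors are proved in Section \ref{sec:floors} and shown to be optimal in Section \ref{sec:sharp}, with one construction deferred to the Appendix. Section \ref{sec:concl} discusses limitations and open problems.

\section{The third-order model and its relative voltages} \label{sec:model}

We consider $N\ge2$ machines governed by \cite{Schm14,Shar18}
\begin{align}
 \dot\delta_j&=\omega_j, \nonumber\\
 M_j\dot\omega_j&=P^m_j-D_j\omega_j+\sum_{\ell=1}^N E_jE_\ell B_{j\ell}\sin(\delta_\ell-\delta_j), \label{eq:model}\\
 T_j\dot E_j&=E^f_j-E_j+X_j\sum_{\ell=1}^N E_\ell B_{j\ell}\cos(\delta_\ell-\delta_j). \nonumber
\end{align}
Here $X_j$ abbreviates the difference of the static and transient reactances. The constants $M_j,D_j,T_j,X_j,E^f_j$ are positive. The matrix $\vec B$ is symmetric with $B_{j\ell}\ge0$ for $j\ne\ell$. The pairs $j\neq\ell$ with $B_{j\ell}>0$ are the lines of a connected graph, and the grid is \emph{radial} if this graph is a tree. A sum over $(j,\ell)$ counts each line once.

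An \emph{equilibrium} is a solution with constant voltages $E_j>0$ and a common constant frequency $\Omega$. We work in the co-rotating frame and put $P_j=P_j^m-D_j\Omega$. As in Ref.~\onlinecite{Shar18}, an equilibrium is \emph{stable} if all eigenvalues of the Jacobian have negative real part, except for one zero eigenvalue due to the global phase shift. A line is \emph{critical} if $\cos(\delta_j-\delta_\ell)\le0$.

Throughout, we assume that $\vec X^{-1}-\vec B$ is positive definite, where $\vec X=\operatorname{diag}(X_j)$. This holds whenever $X_j\sum_\ell B_{j\ell}<1$ for all $j$, and in particular for all non-capacitive shunts. For the two-bus system of Ref.~\onlinecite{Shar18} it means that the reactance lies below the value at which the voltages diverge. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse, so the \emph{no-load voltages}
\begin{equation}
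 \vec E^0=(\vec X^{-1}-\vec B)^{-1}\vec X^{-1}\vec E^f \label{eq:noload}
\end{equation}
are positive. Together with equal phases they form a stable equilibrium for $\vec P=\vec 0$. Following the use of open-circuit voltages in Ref.~\onlinecite{Simp16}, we take them as the reference.

\begin{defn}
The relative voltages, machine weights and line weights are
\[
 r_j=\frac{E_j}{E^0_j},\qquad m_j=\frac{E^f_jE^0_j}{X_j},\qquad b_{j\ell}=B_{j\ell}E^0_jE^0_\ell .
\]
We write $\av{f(r)}=\sum_jm_jf(r_j)/\sum_jm_j$. The power mean of order $p$ is $\bar r_p=\av{r^p}^{1/p}$, with $\bar r_0=\exp\av{\ln r}$.
\end{defn}

The weights do not depend on the operating point. They are equal if all machines have the same $X_j$, $E_j^f$ and shunt susceptance $\sum_\ell B_{j\ell}$. Recall that $\bar r_p$ is non-decreasing in $p$, and that $\bar r_1$ is the ordinary weighted mean.

\begin{defn}
An equilibrium is winding-free if its phases can be chosen as real numbers with $|\delta_j-\delta_\ell|\le\pi$ on every line.
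\end{defn}

These are the states without topological loop flows \cite{Dela16,Manik17}. Every equilibrium of a radial grid is winding-free.

In a term belonging to the line $(j,\ell)$ we abbreviate $c=\cos(\delta_j-\delta_\ell)$ and $s=\sin(\delta_j-\delta_\ell)$. By \eqref{eq:noload} we have $(X_j^{-1}-B_{jj})(E_j^0)^2=m_j+\sum_{\ell\ne j}b_{j\ell}$. With $z_j=r_je^{i\delta_j}$, the usual potential of the flux-decay model (cf.~Ref.~\onlinecite{Tsol85}) therefore becomes
\begin{equation}
 U=\frac12\lines b_{j\ell}|z_j-z_\ell|^2+\frac12\sum_jm_j(1-r_j)^2-\sum_jP_j\delta_j . \label{eq:U}
\end{equation}
The equations of motion read $M_j\dot\omega_j=-D_j\omega_j-\partial U/\partial\delta_j$ and $(T_j/X_j)\dot E_j=-\partial U/\partial E_j$. Equilibria are the critical points of $U$, and they satisfy
\begin{equation}
 \sum_{\ell\ne j}b_{j\ell}(r_j-c\,r_\ell)=m_j(1-r_j). \label{eq:volt}
\end{equation}
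The left-hand side is non-negative where $r_j$ is largest, so $r_j\le1$ for all $j$. Multiplying by arbitrary numbers $\varphi_j$ and summing gives
\begin{equation}
 \lines b_{j\ell}\big[\varphi_j(r_j-c\,r_\ell)+\varphi_\ell(r_\ell-c\,r_j)\big]=\sum_jm_j(1-r_j)\varphi_j . \label{eq:balance}
\end{equation}

\section{Linear stability and the second variation} \label{sec:stab}

Let $Q(\vec\rho,\vec\xi)$ be the second derivative of $U$ at an equilibrium along the path $r_j(1+t\rho_j)$, $\delta_j+t\xi_j$. The stability criterion below is Lemma 2 of Ref.~\onlinecite{Shar18}. We include a short proof because both directions will be used.

\begin{lemma}\label{lem:Q}
At every equilibrium,
\begin{equation}
 Q=\sum_jm_jr_j\rho_j^2+\lines b_{j\ell}r_jr_\ell\Big[c(\rho_j-\rho_\ell)^2+c(\xi_j-\xi_\ell)^2+2s(\rho_j+\rho_\ell)(\xi_j-\xi_\ell)\Big]. \label{eq:Q}
\end{equation}
The equilibrium is stable if and only if $Q>0$ for all perturbations other than $\vec\rho=\vec0$, $\vec\xi\propto\vec1$.
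\end{lemma}

\begin{proof}
Differentiation gives $m_jr_j^2\rho_j^2$ for each machine and
\[
 b_{j\ell}\Big[r_j^2\rho_j^2+r_\ell^2\rho_\ell^2+r_jr_\ell\big(-2c\rho_j\rho_\ell+c(\xi_j-\xi_\ell)^2+2s(\rho_j+\rho_\ell)(\xi_j-\xi_\ell)\big)\Big]
\]
for each line. Using \eqref{eq:balance} with $\varphi_j=r_j\rho_j^2$ yields \eqref{eq:Q}.

Along the linearized dynamics, $\mathcal E=Q+\sum_jM_j\dot\xi_j^2$ satisfies
\[
 \dot{\mathcal E}=-2\sum_j\big(D_j\dot\xi_j^2+T_jX_j^{-1}E_j^2\dot\rho_j^2\big).
\]
We work modulo the global phase shift. If the equilibrium is stable, then $\mathcal E$ decreases to zero from every initial condition, so $Q\ge0$. A null vector of $Q$ would be a stationary solution, so $Q$ is positive definite. Conversely, let $Q$ be positive definite. A solution with $\dot{\mathcal E}\equiv0$ is stationary and hence zero. LaSalle's principle gives asymptotic stability of the linear system.
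\end{proof}

The angles can be eliminated from this criterion in radial grids. For inverter grids the same reduction, with a correction for loops, is Theorem 2 of Ref.~\onlinecite{Baci26}.

\begin{lemma}\label{lem:Z}
An equilibrium is stable if no line is critical and the form
\begin{equation}
 Z(\vec\rho)=\sum_jm_jr_j\rho_j^2+\lines \frac{b_{j\ell}r_jr_\ell}{c}\Big[(2c^2-1)(\rho_j^2+\rho_\ell^2)-2\rho_j\rho_\ell\Big] \label{eq:Z}
\end{equation}
is positive definite. In a radial grid both conditions are also necessary.
\end{lemma}

\begin{proof}
If all $c>0$, completing the square gives
\[
 Q=Z(\vec\rho)+\lines b_{j\ell}r_jr_\ell\,c\,\Big[\xi_j-\xi_\ell+\frac sc(\rho_j+\rho_\ell)\Big]^2,
\]
which proves sufficiency. On a tree the differences $\xi_j-\xi_\ell$ are independent variables. Taking $\vec\rho=\vec0$ in \eqref{eq:Q} shows that stability requires $c>0$ on every line. For given $\vec\rho$ we can then make all the squares vanish.
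\end{proof}

\section{Voltage floors} \label{sec:floors}

We set $\kappa=7+4\sqrt3\approx13.93$, so that $1/\kappa=7-4\sqrt3\approx0.072$.

\begin{prop}[Voltage floors]\label{prop:floor}
Under the assumptions of Section \ref{sec:model}, every stable equilibrium has the following properties.
\begin{itemize}
\item[I.] $\bar r_{-1}>2/3$.
\item[II.] If the equilibrium is winding-free, then $\bar r_0>7/10$.
\item[III.] If the grid is radial, then $\bar r_{-\kappa}>3/4$.
\end{itemize}
The same bounds hold for all power means of higher order, in particular for $\av r$.
\end{prop}

We evaluate $Q$ on perturbations built from the equilibrium itself, and then use \eqref{eq:balance} to remove all line terms. Two ingredients are borrowed. Averaging a second variation over fields induced by translations is familiar from harmonic maps and from consensus on spheres \cite{Xin80,Mark18}. Testing stability with a power of the solution is classical for semilinear elliptic equations \cite{Cran75,Fari07}.

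\subsection{Arbitrary equilibria}

We measure the angular stress of the grid by
\[
 W=\frac{2}{\sum_jm_j}\lines b_{j\ell}r_jr_\ell(1-c).
\]

\begin{lemma}\label{lem:beta}
At a stable equilibrium, for every $\beta<1$,
\begin{equation}
 \av{1/r}<2-2\beta+\beta^2\big(\av r+6W\big). \label{eq:beta}
\end{equation}
\end{lemma}

\begin{proof}
Put $u_j=1/r_j-\beta>0$ and $v_j=1/r_j+\beta$, and consider
\[
 \rho_j=u_j\cos(\delta_j+\chi),\qquad \xi_j=-v_j\sin(\delta_j+\chi).
\]
We add the values of $Q$ for $\chi=0$ and $\chi=\pi/2$. The sum is positive by Lemma \ref{lem:Q}. The square brackets in \eqref{eq:Q} add up to
\begin{align*}
 &c\,(u_j^2+u_\ell^2+v_j^2+v_\ell^2)-2c^2(u_ju_\ell+v_jv_\ell)-2s^2(u_jv_\ell+u_\ell v_j)\\
 &\qquad=2c\Big(\frac1{r_j^2}+\frac1{r_\ell^2}\Big)-\frac4{r_jr_\ell}+4\beta^2(1-c)(1+2c).
\end{align*}
Equation \eqref{eq:balance} with $\varphi_j=2/r_j$ reads
\[
 \lines b_{j\ell}\Big[4-2c\Big(\frac{r_j}{r_\ell}+\frac{r_\ell}{r_j}\Big)\Big]=2\sum_jm_j\Big(\frac1{r_j}-1\Big).
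\]
This removes the line terms that do not contain $\beta$, and we obtain
\[
 0<\sum_jm_j\Big(2-2\beta+\beta^2r_j-\frac1{r_j}\Big)+4\beta^2\lines b_{j\ell}r_jr_\ell(1-c)(1+2c).
\]
The claim follows from $1+2c\le3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}, Part I]
For $\varphi_j=r_j$, the bracket in \eqref{eq:balance} equals $(r_j-r_\ell)^2+2r_jr_\ell(1-c)$. Hence $W\le\av{r-r^2}$. Lemma \ref{lem:beta} with $\beta=1/2$ now shows that the function
\[
 1+\frac{7r}4-\frac{3r^2}2-\frac1r=\frac89\Big(\frac32-\frac1r\Big)-\frac{(3r-2)^2(6r+1)}{36r}
\]
has a positive mean. Therefore $\av{1/r}<3/2$.
\end{proof}

\subsection{Winding-free equilibria}

In a winding-free state all angle differences can be stretched by a common factor. This additional perturbation limits the angular stress.

\begin{proof}[Proof of Proposition \ref{prop:floor}, Part II]
Choose real phases with $\theta=\delta_j-\delta_\ell\in[-\pi,\pi]$ on every line, and take $\xi_j=\delta_j$ and $\rho_j=-1/2$. The bracket in \eqref{eq:Q} becomes
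\[
 \theta^2\cos\theta-2\theta\sin\theta\le-2(1-\cos\theta).
\]
The inequality holds because the difference of the two sides is even, vanishes at $0$, and has derivative $-\theta^2\sin\theta$. Thus $Q>0$ implies $W<\av r/4$. Lemma \ref{lem:beta} with $\beta=4/7$ gives
\[
 \av{h(r)}>0,\qquad h(r)=\frac67+\frac{40}{49}r-\frac1r .
\]
The function $h$ is increasing with $h(7/10)=0$. Its second derivative with respect to $\ln r$ is $40r/49-1/r$, which is negative for $r\le1$. Jensen's inequality yields $h(\bar r_0)>0$, that is, $\bar r_0>7/10$.
\end{proof}

\subsection{Radial grids}

\begin{proof}[Proof of Proposition \ref{prop:floor}, Part III]
Let $a=4+2\sqrt3$. Then $2a-1=\kappa$ and $2(a-1)=\sqrt3\,a$. We take $\rho_j=r_j^{-a}$ in \eqref{eq:Z} and $\varphi_j=4r_j\rho_j^2$ in \eqref{eq:balance}. Adding the left-hand side of \eqref{eq:balance} to $Z$ and subtracting its right-hand side gives
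\begin{equation}
 Z(\vec\rho)=\sum_jm_jr_j^{-\kappa}(4r_j-3)-\lines b_{j\ell}r_jr_\ell\rho_j\rho_\ell\,\Phi_{j\ell}, \label{eq:radial}
\end{equation}
where, with $y=a\ln(r_j/r_\ell)$,
\[
 \Phi_{j\ell}=4c\cosh y+\frac{2(1+\cosh y)}c-8\cosh\frac{\sqrt3\,y}2 .
\]
By Lemma \ref{lem:Z} we have $c>0$, so the first two terms sum to at least $4\sqrt{2\cosh y\,(1+\cosh y)}$. Moreover,
\[
 \cosh y\,(1+\cosh y)-2\cosh^2\frac{\sqrt3\,y}2=\sum_{k\ge1}\Big(\frac{4^k}2+1-3^k\Big)\frac{y^{2k}}{(2k)!}\ge0,
\]
since the coefficients vanish for $k=1,2$ and $(4/3)^k>2$ for $k\ge3$. Hence $\Phi_{j\ell}\ge0$. Now $Z>0$, Eq.~\eqref{eq:radial} and Jensen's inequality give
\[
 3\av{r^{-\kappa}}<4\av{r^{1-\kappa}}\le4\av{r^{-\kappa}}^{1-1/\kappa},
\]
which is the claim.
\end{proof}

Bounds on means of negative order also constrain individual machines.

\begin{corr}\label{cor:min}
In a stable equilibrium, the machines with $r_j\le t<1$ carry a share of the total weight smaller than $t/(2-2t)$. In a radial grid this share is smaller than $(4t/3)^\kappa$. If all $N$ weights are equal, then
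\[
 \min_jr_j>\frac2{N+2}\quad\text{in general},\qquad \min_jr_j>\frac34N^{-(7-4\sqrt3)}\quad\text{in radial grids}.
\]
\end{corr}

\begin{proof}
If $q$ is the share, then $q/t+1-q\le\av{1/r}<3/2$, because all $r_j\le1$. In a radial grid $qt^{-\kappa}\le\av{r^{-\kappa}}<(4/3)^\kappa$. For the last statement take $t=\min_jr_j$ and use $q\ge1/N$.
\end{proof}

For example, in a stable radial grid less than $0.4\%$ of the total weight operates at or below half its no-load voltage.

\section{Extremal grids} \label{sec:sharp}

We now show that none of the three constants, and neither exponent in Corollary \ref{cor:min}, can be improved.

\begin{prop}[Sharpness]\label{prop:sharp}
Stable equilibria without critical lines exist, in grids without shunts, with each of the following properties.
\begin{itemize}
\item[I.] The largest relative voltage $\max_jr_j$ is arbitrarily close to (a) $3/4$ in a radial grid, (b) $2/3$ in a ring, (c) $7/10$ in a winding-free state.
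\item[II.] For an absolute constant $C$ and every sufficiently large $N$, the grid has $N$ machines with $X_j=E_j^f=1$, and (a) it has one loop, the state is winding-free and $\min_jr_j\le C/N$, or (b) it is radial and $\min_jr_j\le CN^{-1/\kappa}$. Both cases occur.
\end{itemize}
\end{prop}

\begin{corr}\label{cor:exact}
The infimum of $\bar r_p$ over all stable equilibria of all admissible grids is $2/3$ for $p\ge-1$ and $0$ for $p<-1$. Over radial grids it is $3/4$ for $p\ge-\kappa$ and $0$ for $p<-\kappa$. Over winding-free states it is $7/10$ for $p\ge0$ and $0$ for $p<-1$.
\end{corr}

\begin{proof}
Combine Propositions \ref{prop:floor} and \ref{prop:sharp}. We always have $\bar r_p\le\max_jr_j$, and for equal weights and $p<0$ we have $\bar r_p\le N^{1/|p|}\min_jr_j$.
\end{proof}

To prove Proposition \ref{prop:sharp}, we prescribe positive $b_{j\ell}$, $m_j$, $r_j$ and phases $\delta_j$ that satisfy \eqref{eq:volt}. Such data are realized by $E_j^f=1$, $X_j=1/m_j$, $B_{j\ell}=b_{j\ell}$ and $B_{jj}=-\sum_{\ell\ne j}b_{j\ell}$. Indeed, then $\vec E^0=\vec1$, and we choose $P^m_j$ to match the line flows. Part I(c) is proved in the Appendix.

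\subsection{Two machines and rings}

Take two machines with $m_j=1$, a common voltage $r<1$, an angle difference with $0<c<1$, and $b_{12}=(1-r)/(r(1-c))$. The form $Z$ has the eigenvectors $(1,\pm1)$. It is positive on $(1,-1)$, while
\[
 Z(1,1)=2r\Big[1-\frac{2(1-r)(1+c)}c\Big].
\]
The state is thus stable if and only if $r>(2+c)/(2+2c)$. Letting $c\to1$ proves Part I(a).

Next take a ring of $N\ge5$ machines with $m_j=1$, $r_j=r$ and $\delta_j=2\pi j/N$. Then $c=\cos(2\pi/N)$, and \eqref{eq:volt} holds for the line weight $b=(1-r)/(2r(1-c))$. In \eqref{eq:Q} the constant part of $\vec\rho$ decouples, since the differences of $\vec\xi$ sum to zero around the ring, and it contributes positively. If $\sum_j\rho_j=0$, then $\sum_j(\rho_{j+1}-\rho_j)^2\ge2(1-c)\|\vec\rho\|^2$, which gives
\[
 Q\ge Z(\vec\rho)\ge2br^2(1-c)\Big[\frac1{1-r}-2-\frac1c\Big]\|\vec\rho\|^2 .
\]
For $\vec\rho=\vec0$, the form $Q$ is positive unless $\vec\xi$ is constant. So the state is stable for $r>(1+c)/(1+2c)$, and $N\to\infty$ proves Part I(b). The drop from $3/4$ to $2/3$ is the counterpart of the finite-size shift of the Eckhaus boundary \cite{Tuck90}.

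\subsection{Low voltage on a single loop}

For Part II we convert unequal weights into identical machines by reversing a Kron reduction.

\begin{lemma}\label{lem:leaf}
Consider a stable equilibrium with all $m_j\ge1$ and some $m_j>1$. For every integer $N\ge2\sum_jm_j$, attaching leaves in phase with their neighbors yields a stable equilibrium of $N$ machines of weight $1$, with the original nodes at their original voltages.
\end{lemma}

\begin{proof}
At each node with $m_j>1$ attach $L_j>m_j-1$ leaves. These integers can be chosen so that there are $N$ nodes in total. Give the new lines the weight $b$ defined by $L_jb/(1+b)=m_j-1$, and give the leaves the voltage $r'=(1+br_j)/(1+b)$. Since
\[
 b(r'-r_j)=1-r'=\frac b{1+b}(1-r_j),
\]
Eq.~\eqref{eq:volt} holds with all weights equal to $1$. Each leaf adds $r'\rho'^2+br_jr'[(\rho_j-\rho')^2+(\xi_j-\xi')^2]$ to $Q$. This is strictly convex in $(\rho',\xi')$ with minimum $br_j\rho_j^2/(1+b)$. Minimizing over all leaf variables therefore returns the original form $Q$.
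\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}, Part II(a)]
Take a ring with nodes $0,\dots,4$ and weights $b_{12}=b_{23}=b_{34}=1$, $b_{01}=b_{04}=1/32$. For small $t>0$ put $\vartheta=\arccos t$ and
\[
 (\delta_0,\dots,\delta_4)=\Big(0,-\vartheta,-\frac\vartheta3,\frac\vartheta3,\vartheta\Big),\qquad r_1=\dots=r_4=r=\frac{99}{100},\qquad r_0=2rt .
\]
This state is winding-free and has no critical line. The three strong lines have $1/2\le c\le3/4$. Equation \eqref{eq:volt} gives $m_0=rt/(16(1-r_0))$ and $25r\le m_j\le100$ for $j\ge1$.

Write $S=\sum_{j=1}^4\rho_j^2$, $V=\sum_{j=1}^3(\xi_{j+1}-\xi_j)^2$ and $V_0=(\xi_4-\xi_0)^2+(\xi_0-\xi_1)^2$. We estimate the contributions to $Q/r^2$. The machines contribute at least $25S+t^2\rho_0^2/8$. By $2|xy|\le4x^2+y^2/4$, the strong lines contribute at least $V/4-16S$. The weak lines contribute at least
\begin{align*}
 &\frac1{16}\Big[t^2V_0-2t\,\big|\rho_0(\xi_4-\xi_1)+\rho_4(\xi_4-\xi_0)+\rho_1(\xi_0-\xi_1)\big|\Big]\\
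 &\qquad\ge\frac1{16}\Big[\frac{t^2}2V_0-t^2\rho_0^2-3V-2S\Big],
\end{align*}
where we used $(\xi_4-\xi_1)^2\le3V$. In total,
\[
 Q/r^2\ge8S+\frac{t^2\rho_0^2+V}{16}+\frac{t^2V_0}{32},
\]
so the state is stable. Dividing all $m_j$ and $b_{j\ell}$ by $m_0$ preserves \eqref{eq:volt} and stability. The new machine weights are at least $1$ and sum to $O(1/t)$. Lemma \ref{lem:leaf} applies when $t$ is a suitable constant times $1/N$.
\end{proof}

\subsection{Low voltage on a chain}

\begin{proof}[Proof of Proposition \ref{prop:sharp}, Part II(b)]
We construct a chain with nodes $j_0-1,\dots,n$, together with a positive vector $\vec\rho$ that certifies stability. The line $(j,j+1)$ has weight $b_j$ and cosine $c_j$. Put $R_j=r_{j+1}/r_j$, $\tau_j=\rho_{j+1}/\rho_j$ and
\begin{align*}
 I_j^-&=b_jr_j(R_jc_j-1), & Y_j^-&=b_jr_jR_j(2c_j^2-1-\tau_j)/c_j,\\
 I_j^+&=b_jr_j(R_j-c_j), & Y_j^+&=b_jr_j(\tau_j^{-1}-2c_j^2+1)/c_j .
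\end{align*}
Let $\vec Z$ be the symmetric matrix of \eqref{eq:Z}. Equation \eqref{eq:volt} and the inequality $(\vec Z\vec\rho)_j>0$ read
\begin{equation}
 I^+_{j-1}-I^-_j=m_j(1-r_j),\qquad m_j+Y_j^--Y^+_{j-1}>0, \label{eq:chain}
\end{equation}
with missing terms omitted at the two ends. The off-diagonal entries of $\vec Z$ are non-positive. So \eqref{eq:chain} makes $\operatorname{diag}(\vec\rho)\vec Z\operatorname{diag}(\vec\rho)$ strictly diagonally dominant with positive diagonal, and stability follows from Lemma \ref{lem:Z}.

(1) \emph{The lines with $j\ge j_0$.} With $a=4+2\sqrt3$, let
\[
 c_j=1-\frac\kappa{2j^2},\qquad A_j=a-\frac1j,\qquad y_j=1+(A_j-2)c_j^2 .
\]
Dropping the index, define $R>1$ and $\tau$ by
\begin{equation}
 R+\frac1R-2=\frac{(Ac-y)^2-1}{Acy}=\frac{(1-c)\,[(A-2)c-2]\,[A-(A-2)c]}{Ay},\qquad \tau=\frac{Ac}R-y. \label{eq:R}
\end{equation}
The first equality says that $\tau^{-1}=AcR-y$. Since $2c^2-1+y=Ac^2$, it follows that $Y_j^\pm=A_jI_j^\pm$. Using $a(a-1)/(a-4)=\kappa$, we find $R_j+1/R_j-2=j^{-2}+O(j^{-3})$. Hence $\tau_j\to1$ and
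\[
 R_j=1+\frac1j+O(j^{-2}),\qquad g_j:=\frac{I_j^+}{I_j^-}=1+\frac{(R_j+1)(1-c_j)}{R_jc_j-1}=1+\frac\kappa j+O(j^{-2}).
\]
Fix $j_0$ so that for $j\ge j_0$ these quantities are defined, with $c_j,\tau_j>0$, $R_jc_j>1$ and $7\le A_j<8$. The products $\prod_{k=j_0}^{j-1}R_k$ and $G_j=\prod_{k=j_0}^{j-1}g_k$ are then of exact order $j$ and $j^\kappa$, respectively.

(2) \emph{The first line.} For $j=j_0-1$ take $c=\sqrt3/2$, $\tau=1/2$ and $1<R<1/c$. Then $Y^-=0$ and $Y^+=A_{j_0-1}I^+$, where $A_{j_0-1}:=3/(2c(R-c))$. As $R\to1/c$ we have $A_{j_0-1}\to6$ and $\Gamma:=(R-c)/(1-Rc)\to\infty$. Fix $R$, independently of $n$, such that $A_{j_0-1}\le13/2$ and
\begin{equation}
 \Big(\frac\Gamma8-\sum_{k\ge j_0}\frac1{G_k}\Big)G_j\ge8j^2\qquad\text{for all }j\ge j_0. \label{eq:Gamma}
\end{equation}
Note that $A_j-A_{j-1}\ge j^{-2}$ for all $j\ge j_0$.

(3) \emph{The weights.} Let $n>j_0$. Setting $r_n=7/8$ fixes all voltages, and $r_{j_0-1}=O(1/n)$. Put $m_j=1$ for $j<n$ and solve the equations in \eqref{eq:chain} successively. The first determines $b_{j_0-1}>0$ and gives $I^+_{j_0-1}=(1-r_{j_0-1})\Gamma\in[\Gamma/8,\Gamma]$. The following ones give
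\[
 \frac{I_j^-}{G_j}=I^+_{j_0-1}-\sum_{k=j_0}^j\frac{1-r_k}{G_k},\qquad j_0\le j<n .
\]
By \eqref{eq:Gamma} we have $8j^2\le I_j^-\le\Gamma G_j$, so all $b_j$ are positive. The last equation gives $m_n=8I^+_{n-1}$, whence $1<m_n=O(n^\kappa)$.

(4) \emph{Stability.} The inequality in \eqref{eq:chain} holds at the first node because $Y^-_{j_0-1}=0$, and at the last node because $A_{n-1}<8$. At all other nodes its left-hand side equals
\[
 1+(A_j-A_{j-1})I_j^--A_{j-1}(1-r_j)\ge1+8-8>0 .
\]
The chain is therefore stable, with total weight $O(n^\kappa)$ and lowest voltage $O(1/n)$. Lemma \ref{lem:leaf}, with $n$ of order $N^{1/\kappa}$, completes the proof.
\end{proof}

\section{Conclusion and Outlook} \label{sec:concl}

In the lossless third-order model, stability alone keeps the mean voltage above a fixed fraction of its no-load value. The floor of the two-bus system, $3/4$, is the floor of all radial grids. Loops lower it to $7/10$, and phase winding lowers it to $2/3$. The effect of loops on a single machine is much larger: one loop changes the worst case among $N$ identical machines from order $N^{-0.072}$ to order $N^{-1}$.

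The floors are necessary conditions for stability and are not sufficient. They are weighted, so they say little about the rest of the grid when one machine with very small $X_j$ carries most of the weight. The examples for the lowest voltage and for the constant $7/10$ use strongly heterogeneous lines, and realistic grids may obey better bounds. Ohmic losses and voltage regulators are not covered.

For winding-free states and $-1\le p<0$ we have only shown that the optimal floor lies in $[2/3,7/10]$. It would also be interesting to find the critical exponents of grids whose loops all have length three, or length at most four, since our example with exponent $-1$ uses a loop of length five.

\appendix*
\section{A winding-free ladder with voltages close to 7/10}

We prove Proposition \ref{prop:sharp}, Part I(c). The grid is a twisted ladder whose second rail is very stiff and almost at zero voltage. We use the following standard fact, which follows from compactness of the unit sphere.

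(F) If a quadratic form $F$ is positive definite on the kernel of a positive semidefinite form $F'$, then there is a $t_0$ such that $\tilde F+tF'$ is positive definite for all $t\ge t_0$ and all $\tilde F$ close to $F$.

\emph{Parameters.} Fix $r\in(7/10,3/4)$. For small $\alpha>0$ put $c=\cos\alpha$, $s=\sin\alpha$, $\sigma=2\sin(\alpha/2)$ and
\[
 g=\frac{\alpha^2}5,\qquad\mu=\frac{g+\sigma^2}{1-r},\qquad
 \vec S=\begin{pmatrix}\mu+c\sigma^2&-2s^2\\-2s^2&c\sigma^2\end{pmatrix}.
\]
As $\alpha\to0$ we have $\mu/\alpha^2\to\mu_0=6/(5(1-r))>4$ and $\alpha^2\,\vec1^\top\vec S^{-1}\vec1\to(\mu_0+6)/(\mu_0-3)<10$. We can therefore fix $\alpha$ such that $\vec S$ is invertible and
\begin{equation}
 \mu>4s^2/c,\qquad g\,\vec1^\top\vec S^{-1}\vec1<2 . \label{eq:ladder}
\end{equation}
Three further parameters are chosen below in this order: a small $b_*>0$, a large $n$, and a small $\varepsilon>0$.

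\emph{The grid.} The outer rail is a path with nodes $-2,\dots,n+2$ and
\[
 z_j=re^{ij\alpha}\ \ (0\le j\le n),\qquad z_{-1}=re^{-i\pi/4},\qquad z_{-2}=\varepsilon-ir,\qquad z_{n+k}=e^{in\alpha}\,\overline{z_{-k}}\ \ (k=1,2).
\]
Its lines have weight $1$, except that the two outermost lines at each end have weight $b_*$. The inner rail is a path with nodes $0',\dots,n'$, voltages $z_j'=\varepsilon e^{ij\alpha}$ and line weight $b'=g(r-\varepsilon)/(\sigma^2\varepsilon)$. The rungs $(j,j')$ have weight $g_j=g$ for $0<j<n$ and $g_0=g_n=g/2$. Two more rungs $(-2,0')$ and $(n+2,n')$ have weight $g_{-2}=g_{n+2}=b'\varepsilon s/r$, which tends to $gs/\sigma^2$ as $\varepsilon\to0$. We set $g_{-1}=g_{n+1}=0$.

With phases increasing along the rails, all angle differences are smaller than $\pi/2$. So the state is winding-free and has no critical line. Substitution shows that the complex currents $b_{j\ell}(z_j-z_\ell)$ sum to zero at every inner node. These nodes therefore have $P=0$ and $m=0$; their weights will be made positive at the end. The outer weights are defined by \eqref{eq:volt} and have positive limits as $\varepsilon\to0$. For $0<j<n$ the limit is $r\mu$.

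\emph{Reduction to the outer rail.} We remove the global phase shift by setting $\xi_0=0$. Definiteness of the Hessian of $U$ at a critical point does not depend on the coordinates, so we use Cartesian displacements $w_j\in\mathbb C$ for the inner nodes. The inner rail contributes $b'\sum_j|w_{j+1}-w_j|^2$. As $\varepsilon\to0$ we have $b'\to\infty$, while all other terms converge. By (F), it suffices to show that the limit of the other terms is positive definite when all $w_j$ equal one number $w$.

In this limit a rung contributes $g_j[r^2\rho_j^2-2\Re(\bar wz_j(\rho_j+i\xi_j))+|w|^2]$. Using \eqref{eq:volt} at the outer nodes as in Lemma \ref{lem:Q}, we obtain the form
\begin{equation}
 F=Q_0-2\Re(\bar wL)+|w|^2\sum_jg_j,\qquad L=\sum_jg_jz_j(\rho_j+i\xi_j), \label{eq:F}
\end{equation}
where $Q_0$ is the expression \eqref{eq:Q} restricted to the nodes and lines of the outer rail. We write $Q_0=\vec x^\top\vec Q_0\vec x$ in the variables $\vec x=(\vec\rho,\vec\eta)$, where $\eta_j=\xi_{j+1}-\xi_j$.

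\emph{The matrix $\vec Q_0$ is positive definite uniformly in $n$.} The form $Q_0$ is the sum of three parts. The first consists of the blocks
\[
 r^2\Big[\frac\mu2(\rho_j^2+\rho_{j+1}^2)+c(\rho_{j+1}-\rho_j)^2+c\eta_j^2+2s(\rho_j+\rho_{j+1})\eta_j\Big],\qquad0\le j<n,
\]
each of which is positive definite by \eqref{eq:ladder}. The second is a fixed positive multiple of $\rho_{-2}^2+\rho_{n+2}^2$. The third is $b_*$ times a fixed form at each end. At the left end this form involves $\rho_{-2},\rho_{-1},\rho_0,\eta_{-2},\eta_{-1}$, and for $\rho_{-2}=\rho_0=0$ it equals
\[
 r^2\Big[\frac{2-\sqrt2}{1-r}\rho_{-1}^2+\frac{(\rho_{-1}+\eta_{-2})^2+(\rho_{-1}+\eta_{-1})^2}{\sqrt2}\Big],
\]
which is positive definite. The right end is symmetric. Applying (F) at each end, we fix $b_*$ so small that the lowest eigenvalue of $\vec Q_0$ has a positive lower bound independent of $n$.

\emph{The coupling term.} Summing the current balances of the inner nodes and letting $\varepsilon\to0$ gives $\sum_jg_jz_j=0$ and
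\[
 \sum_{j\le k}g_jz_j=\lim_{\varepsilon\to0}b'(z_k'-z'_{k+1})=-\frac{igr}\sigma e^{i(k+1/2)\alpha},\qquad0\le k<n .
\]
Let $w=e^{i\chi}$ and write $\Re(\bar wL)=\vec\lambda^\top\vec x$. Summation by parts yields
\[
 \vec\lambda^\top\vec x=gr\sum_{j=0}^{n-1}\Big[\rho_j\cos(j\alpha-\chi)-\frac{\eta_j}\sigma\cos\big((j+\tfrac12)\alpha-\chi\big)\Big]+\text{end terms},
\]
where the number and the coefficients of the end terms are bounded. Define $(u,v)^\top=(g/r)\vec S^{-1}\vec1$, and let $\vec x_*$ have the components
\[
 \rho_j=u\cos(j\alpha-\chi),\qquad\eta_j=-\sigma v\cos\big((j+\tfrac12)\alpha-\chi\big).
\]
Away from the ends, the $\rho_j$ and $\eta_j$ components of $\vec Q_0\vec x_*$ are
\[
 r^2\big[(\mu+c\sigma^2)u-2s^2v\big]\cos(j\alpha-\chi),\qquad-\frac{r^2}\sigma\big[c\sigma^2v-2s^2u\big]\cos\big((j+\tfrac12)\alpha-\chi\big).
\]
They agree with those of $\vec\lambda$. So $\vec e=\vec\lambda-\vec Q_0\vec x_*$ has a bounded number of non-zero entries, each of bounded size. Uniformly in $\chi$ we conclude that
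\[
 \vec\lambda^\top\vec Q_0^{-1}\vec\lambda=\vec\lambda^\top\vec x_*+\vec e^\top\vec x_*+\vec e^\top\vec Q_0^{-1}\vec e=\frac{ng^2}2\,\vec1^\top\vec S^{-1}\vec1+O(1).
\]
By \eqref{eq:ladder}, this is smaller than $ng\le\sum_jg_j$ for large $n$. Minimizing \eqref{eq:F} over $\vec x$ shows that $F$ is positive definite. Hence $Q$ is positive definite modulo the phase shift for all small $\varepsilon$.

\emph{Positive weights.} Finally we increase $b'$ slightly, keeping all other line weights, the voltages and the phases fixed. By \eqref{eq:volt} the inner machine weights become positive and the outer ones do not change. The form \eqref{eq:Q} changes continuously, so we obtain a stable equilibrium of an admissible grid. Its largest relative voltage is $\sqrt{r^2+\varepsilon^2}$, which can be made arbitrarily close to $7/10$. \hfill$\square$

\end{document}
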